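# Kantorovich's constant and the optimized Chebyshev method

Claude

*Autonomous unpublished manuscript*

**Abstract.** The optimized Chebyshev iterations of Ezquerro and Hernández depend on a parameter $p\in(0,1]$. For operators with Lipschitz derivative, we prove that they converge under Kantorovich's condition $a\le 1/2$, without preliminary Newton steps, in Hilbert spaces if $p\ge 2/5$, and in $L^q$, $1<q<\infty$, if $p$ is close enough to $1$. For the maximum norm this is false for every $p<1$. In arbitrary Banach spaces, the known bound $0.3266\ldots$ is raised to an explicit bound that exceeds $0.379$ for every $p$ and approaches $1/2$ faster than any power of $1-p$.

**Keywords:** Nonlinear equations in Banach spaces; Chebyshev's method; Multipoint iteration; Semilocal convergence; Region of accessibility.

## 1. Introduction

In 1948, Kantorovich showed that the convergence of Newton's method can be guaranteed by checking a single number (see [1]). Let $X$ and $Y$ be real Banach spaces, $\Omega\subseteq X$ open and convex, $F:\Omega\to Y$ Fréchet differentiable, and $x_0\in\Omega$. In affine invariant form [2], his conditions are that, for some $\eta,\kappa>0$,

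**(i)** $\Gamma_0=[F'(x_0)]^{-1}\in\mathcal L(Y,X)$ exists and $\|\Gamma_0F(x_0)\|\le\eta$,

**(ii)** $\|\Gamma_0(F'(x)-F'(y))\|\le\kappa\|x-y\|$ for all $x,y\in\Omega$.

If $a=\kappa\eta\le1/2$ and $\overline{B(x_0,2\eta)}\subseteq\Omega$, Newton's method converges to a zero of $F$. No method admits a larger constant, since $\eta-x+\kappa x^2/2$ has no real zero when $a>1/2$.

Theorems for faster methods usually ask more of the starting point. Ezquerro and Hernández [3] removed the second derivative from Chebyshev's method and obtained the iterations

$$
\begin{cases}
y_n=x_n-\Gamma_nF(x_n),\qquad z_n=x_n+p(y_n-x_n),\qquad p\in(0,1],\\[1mm]
x_{n+1}=x_n-\dfrac1{p^2}\Gamma_n\big((p^2+p-1)F(x_n)+F(z_n)\big),
\end{cases}\tag{1}
$$

where $\Gamma_n=[F'(x_n)]^{-1}$. These have order three at simple zeros of smooth operators, and take their simplest form for $p=(\sqrt5-1)/2$. Theorem 4.4 of [3] gives convergence when $a<0.3266\ldots$, with $\kappa=K\beta$, where $\|\Gamma_0\|\le\beta$ and $K$ is a Lipschitz constant of $F'$. To cover $a<1/2$, Theorem 5.1 of [3] changes the algorithm by performing Newton steps first.

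The same authors treat the accessibility of Chebyshev's method itself in [4]. Later work concerns divided differences [5] and global convergence [6]. For $p=1$, (1) is the two-step Newton method, which is known to converge for $a\le1/2$; see [7] and [8, Corollary 3.1]. For $p<1$, we know of no better bound than that of [3] under (i)–(ii) alone.

In this paper, we study when (1) has Newton's region of accessibility by itself. Each convergence result assumes (i)–(ii) and that $\Omega$ contains a specified ball about $x_0$. In Section 2, we represent one step of (1) by means of a kernel of mean zero. In Section 3, we enlarge the bound of [3] in every Banach space and for every $p$. Section 4 contains the main result, Theorem 4.3: the optimal condition $a\le1/2$ suffices in Hilbert spaces for $p\ge2/5$, which includes $p=(\sqrt5-1)/2$, and in $L^q$, $1<q<\infty$, for $p$ near $1$. In Section 5, we show that neither the restriction on the space nor the restriction on $p$ can be dropped.

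Finally, in Section 6, we apply the results to the Hammerstein equation

$$
x(s)=\sin\pi s+\lambda\int_0^1G(s,t)\,x(t)|x(t)|\,\mathrm dt,\qquad G(s,t)=\min\{s,t\}-st.\tag{2}
$$

## 2. Preliminary analysis

We put

$$
\varepsilon=\frac{1-p}{1+p},\qquad \rho(s)=\frac{(p-s)_+}{p^2},\qquad k(s)=1-s-\rho(s).
$$

Integrals without limits are taken over $[0,1]$. We have $\int\rho=1/2$, $\int s\rho=p/6$, $\int\rho^2=1/(3p)$ and $p\rho(s)\le1-s$. The function $k$ is negative only on $[0,p/(1+p))$, where it is affine, and $k(0)=1-1/p$. Hence

$$
\int k=0,\qquad\int|k|=\varepsilon,\qquad\int k^2=\frac{(1-p)^2}{3p},\qquad\int\frac{k^2}{1-s}\le\frac{1-p}{3p}.\tag{3}
$$

For the last bound, note that $\int k^2/(1-s)=\int\rho^2/(1-s)-1/2$ and $\rho^2/(1-s)\le\rho^2+s\rho/p$.

We call $(x,r)$ *admissible* if $x\in\Omega$, $r>0$, $F'(x)$ is invertible, and $[F'(x)]^{-1}F'$ is Lipschitz on $\Omega$ with constant $1/r$. Thus $(x_0,1/\kappa)$ is admissible. By the Banach lemma, if $(x,r)$ is admissible, so is $(x',r')$ whenever $x'\in\Omega$ and $0<r'\le r-\|x'-x\|$.

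Let $(x,r)$ be admissible, and consider one step of (1) from $x$, with Newton point $y\in\Omega$ and result $x_+$. We write

$$
u=y-x,\qquad v=x_+-y,\qquad T(w)=w-[F'(x)]^{-1}F(x+w),\qquad A(s)=T'(su).
$$

Then $T(0)=u$, $T'(0)=0$, and $T'$ is Lipschitz with constant $1/r$. Integration by parts gives the Peano kernel representations

$$
v=\frac{T(pu)-u}{p^2}=\int\rho(s)\,\mathrm dA(s)u,\qquad T(u)-u=\int(1-s)\,\mathrm dA(s)u.\tag{4}
$$

These are Riemann–Stieltjes integrals, and $\|\int\varphi\,\mathrm dA\,u\|\le r^{-1}\|u\|^2\int|\varphi|$ for continuous $\varphi$. The step with $p=1$ leads to $x+T(u)$, and

$$
\|x_+-(x+T(u))\|\le\varepsilon\|u\|^2/r.\tag{5}
$$

If $x_+\in\Omega$, we define $S(w)=T(u+v)-u+T'(u+v)w$ for $w\in X$. Then

$$
S(w)=\int(1-s)\,\mathrm dA(s)u+A(1)(v+w)+W(w),\tag{6}
$$

where

$$
W(w)=\int\Big([T'(u+sv)-T'(u)](v+w)+[T'(u+v)-T'(u+sv)]w\Big)\mathrm ds,
$$

so that

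$$
\|W(w)\|\le\frac{\|v\|}{2r}\big(\|v+w\|+\|w\|\big).\tag{7}
$$

When $F'(x_+)$ is invertible, the next Newton increment $u_+=-[F'(x_+)]^{-1}F(x_+)$ satisfies

$$
(I-T'(u+v))u_+=T(u+v)-u-v,\quad\text{that is,}\quad v+u_+=S(u_+).\tag{8}
$$

For $0\le h\le1/2$, we define

$$
f(h)=1-h-\frac{h^2}2,\qquad g(h)=\varepsilon h+\frac{h^2\,(4+(1+2\varepsilon)h)}{8f(h)}.
$$

**Lemma 2.1.** *Let $(x,r)$ be admissible, $\|u\|\le hr$ with $h\le1/2$, and $\overline{B(x,(1+h/2)\|u\|)}\subseteq\Omega$. Then*

**[I]** $\|v\|\le\frac h2\|u\|$,

**[II]** *$r_+=r-\|u\|-\|v\|\ge f(h)r\ge3r/8$, and $(x_+,r_+)$ is admissible,*

**[III]** $\|u_+\|\le g(h)\|u\|$.

**Proof.** Item [I] follows from (4) and implies [II]. Put $E=A(1)(v+u_+)+W(u_+)$. By (4), (6) and (8),

$$
v+u_+=\int(1-s)\,\mathrm dA\,u+E,\qquad u_+=\int k\,\mathrm dA\,u+E.
$$

Therefore $\|v+u_+\|\le\frac h2\|u\|+\|E\|$ and $\|u_+\|\le\varepsilon h\|u\|+\|E\|$. By (7),

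$$
\|E\|\le\Big(h+\frac{h^2}4\Big)\|v+u_+\|+\frac{h^2}4\|u_+\|.
$$

Substitution gives $f(h)\|E\|\le\frac{h^2}8(4+(1+2\varepsilon)h)\|u\|$, and [III] follows. ■

## 3. Convergence analysis of iterations (1) in Banach spaces

From now on, $u_n=y_n-x_n$ and $v_n=x_{n+1}-y_n$.

### 3.1. Semilocal convergence for every $p$

The function $g-f$ increases on $[0,1/2]$ from $-1$ to $7\varepsilon/12$. Let $\sigma(p)$ be its zero, which increases with $p$. Even for $\varepsilon=1$ we have $g(0.379)<0.547<0.549<f(0.379)$, so $\sigma(p)>0.379$ for every $p$.

**Table 1.** Values of $\sigma(p)$.

| $p$ | $\to0$ | $1/4$ | $1/2$ | $(\sqrt5-1)/2$ | $0.9$ | $1$ |
|---|---|---|---|---|---|---|
| $\sigma(p)$ | 0.379… | 0.424… | 0.457… | 0.469… | 0.493… | 0.5 |

Following the technique of recurrence relations [3,9], we define

$$
a_0=a,\quad r_0=\frac1\kappa,\qquad a_{n+1}=\frac{a_ng(a_n)}{f(a_n)},\quad r_{n+1}=f(a_n)r_n.\tag{9}
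$$

**Theorem 3.1.** *Assume (i)–(ii), $a\le\sigma(p)$ and $\overline{B(x_0,R)}\subseteq\Omega$, where $R=\frac{(1+a/2)\eta}{1-g(a)}$. Then $R\le1/\kappa$, and sequence (1) is well defined, lies in $\overline{B(x_0,R)}$ and converges to a zero $x^*$ of $F$, with*

$$
\|x^*-x_n\|\le R\,g(a)^n\,\theta^{\,2^n-n-1},\qquad\theta=g(a)/f(a)\le1.
$$

*There is no other zero in $B(x_0,2/\kappa-R)\cap\Omega$.*

**Proof.** Since $g(a)\le f(a)=1-a(1+a/2)$, we have $R\le1/\kappa$, and $\{a_n\}$ is nonincreasing. As $g(h)/h$ and $1/f(h)$ increase, $a_{n+1}\le\theta a_n^2/a$ and $g(a_n)\le g(a)a_n/a$. Hence $a_n\le a\theta^{2^n-1}$ and

$$
a_nr_n=\eta\prod_{j<n}g(a_j)\le\eta\,g(a)^n\theta^{\,2^n-n-1}.
$$

In particular, $\sum_n(1+a_n/2)a_nr_n\le R$. Lemma 2.1 now shows by induction that $(x_n,r_n)$ is admissible and

$$
\|u_n\|\le a_nr_n,\qquad\|x_{n+1}-x_n\|\le(1+a_n/2)a_nr_n=r_n-r_{n+1},
$$

each ball required by the lemma being contained in $\overline{B(x_0,R)}$. Summation gives the convergence and the error bound. Since $F(x_n)=-F'(x_n)u_n\to0$, the limit is a zero of $F$.

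If $y^*$ is a zero in $B(x_0,2/\kappa-R)\cap\Omega$, then (ii) gives $\|I-\Gamma_0\int F'(x^*+s(y^*-x^*))\,\mathrm ds\|<1$. The integral is thus invertible and annihilates $y^*-x^*$, so $y^*=x^*$. ■

**Remark 1.** The radius in [3, Theorem 4.4] is obtained from $R$ by replacing $g(a)$ with the larger number $a(8+4a+a^2)/(8f(a))$. So Theorem 3.1 contains that theorem, with a smaller ball of existence and a larger ball of uniqueness.

### 3.2. Semilocal convergence for $p$ close to $1$

As $p\to1$, a much better bound follows from comparing (1) with the two-step Newton method over many steps.

**Theorem 3.2.** *Assume (i)–(ii), $p<1$, $\overline{B(x_0,1/\kappa)}\subseteq\Omega$ and*

$$
1-2a\ge2^{-1/(5\sqrt\varepsilon)}.
$$

*Then sequence (1) is well defined and converges to a zero of $F$ in $\overline{B(x_0,1/\kappa)}$.*

**Proof.** By Theorem 3.1, we may suppose that $a>0.379$. Then $1-2a<1/4$, so $\sqrt\varepsilon<1/10$.

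Let $\bar x_n$, $a_n$, $r_n$ be given by (1) and (9) for the parameter $1$, with $\bar x_0=x_0$. By the preceding proof, $a_n\to0$ and $\overline{B(\bar x_n,r_n)}\subseteq\overline{B(x_0,1/\kappa)}$. The identity $f(h)^2=1-2h+h^3+h^4/4$ shows that $\kappa^2r_n^2(1-2a_n)=1-2a$ for all $n$. Let $N\ge1$ be the first index with $a_N\le0.3$. For $n<N$ we have $f(a_n)^2<1/2$ and $1-2a_n<0.4$. Hence $1-2a<0.4\cdot2^{1-N}<2^{-N}$, and so $N<1/(5\sqrt\varepsilon)$.

Suppose that $x_n$ is defined and that $\tau=\tau_n=\|x_n-\bar x_n\|/r_n\le1/25$. Take $\bar x_n$ as the origin and $r_n$ as the unit of length, and let $T$ be the map of Section 2 at $\bar x_n$. Then $T'$ is $1$-Lipschitz, $u=T(0)$ satisfies $\|u\|\le a_n\le1/2$, and $\bar x_{n+1}=T(u)$. Write $x=x_n$ and $y=y_n$. The pair $(x,1-\tau)$ is admissible, and

$$
(I-T'(x))(y-u)=T(x)-T(0)-T'(x)x+T'(x)u.
$$

Consequently,

$$
\mu:=\|y-u\|\le\frac{\tau+\tau^2}{2(1-\tau)}\le\frac\tau2+1.05\tau^2\le0.55\tau,\qquad\|y-x\|\le a_n+0.062.\tag{10}
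$$

In particular, $y\in\Omega$. The result $\tilde x$ of a step from $x$ with parameter $1$ satisfies

$$
(I-T'(x))(\tilde x-T(u))=T(y)-T(u)+T'(x)(T(u)-y).
$$

The right-hand side has norm at most $\frac\mu2+\frac{\mu^2}2+\tau(\frac18+\mu)\le\frac38\tau+1.25\tau^2$. Thus $\|\tilde x-T(u)\|\le\frac38\tau+1.7\tau^2$. By (5), $\|x_{n+1}-\tilde x\|\le0.562^2\varepsilon/0.96\le\frac38\varepsilon$. Since $r_{n+1}\ge\frac38r_n$, we obtain

$$
\tau_{n+1}\le\tau_n+5\tau_n^2+\varepsilon.
$$

Starting from $\tau_0=0$, induction gives $\tau_n\le2n\varepsilon\le\frac25\sqrt\varepsilon\le1/25$ for $n\le N$.

By (10), conditions (i)–(ii) hold at $x_N$, with Lipschitz constant $1/((1-\tau_N)r_N)$ and with $a$ replaced by a number at most $0.362/0.96<0.379$. The closed ball of radius $(1-\tau_N)r_N$ about $x_N$ lies in $\overline{B(\bar x_N,r_N)}$, so Theorem 3.1 applies from $x_N$. ■

## 4. Convergence analysis under Kantorovich's condition

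Lemma 2.1 allows the correction $v$ and the term $\int k\,\mathrm dA\,u$ to be as large as possible at the same time. We now use the geometry of $X$ to exclude this. Besides Hilbert spaces, we consider spaces for which there is a constant $C$ such that

$$
1-\psi(x)\le C\,(2-\|x+y\|)\quad\text{whenever }\psi\in X^*,\ \ \|x\|=\|y\|=\|\psi\|=\psi(y)=1.\tag{11}
$$

**Lemma 4.1.** *For $1<q<\infty$, every closed subspace of a real $L^q$ space satisfies (11), with a constant $C_q$ depending only on $q$.*

**Proof.** Let $\Phi(s)=|s|^q/q$. The quotient

$$
\frac{\Phi(s)-\Phi(t)-\Phi'(t)(s-t)}{\Phi(s)+\Phi(t)-2\Phi((s+t)/2)},\qquad s\ne t,
$$

is continuous and homogeneous of degree zero, and it tends to $2$ at each nonzero point of the diagonal. It therefore has a finite supremum $C_q$.

By the Hahn–Banach theorem and the equality case of Hölder's inequality, the functional $\psi$ in (11) is represented by $\Phi'(y)$. Substituting the values of $x$ and $y$ for $s$ and $t$ and integrating, we get

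$$
1-\psi(x)\le\frac{2C_q}q\Big(1-\Big\|\frac{x+y}2\Big\|^q\Big)\le C_q(2-\|x+y\|).\qquad■
$$

**Lemma 4.2.** *Suppose that either*

**(H)** *$X$ is a Hilbert space and $p\ge2/5$, or*

**(G)** *$X$ satisfies (11) and $p\ge1-1/(2C)$.*

*Then, under the hypotheses of Lemma 2.1,*

$$
\|v\|+2\|u_+\|\le\|u\|.\tag{12}
$$

**Proof.** The case $u=0$ is trivial. After scaling, $\|u\|=1$ and $r\ge2$. Put

$$
\gamma=\|v\|\le\frac14,\qquad m=\frac{1-\gamma}2,\qquad M=\gamma+m=\frac{1+\gamma}2,
$$

and suppose, contrary to (12), that $\|u_+\|>m$. Let $e=u_+/\|u_+\|$, and choose $\psi\in X^*$ with $\|\psi\|=\psi(e)=1$. Apply $\psi$ to (8). Since $1-\psi(T'(u+v)e)>0$, we obtain

$$
m+\psi(v)<\psi(S(me)).\tag{13}
$$

Let $t(s)\in[-1,1]$ be the derivative of the $1$-Lipschitz function $2\psi(A(s)u)$. Put $b=v+me$ and $\mu=\|b\|$, so that $1/8\le\mu\le M\le5/8$. Consider the nonnegative numbers

$$
\Theta=\gamma-\psi(v),\qquad J_1=\int(1-s)(1-t(s))\,\mathrm ds,\qquad J_2=\mu-2\psi(A(1)b).
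$$

Twice the left-hand side of (13) equals $1+\gamma-2\Theta$. By (6), (7) and $M+m=1$, twice the right-hand side is at most

$$
\frac12-J_1+\mu-J_2+\frac\gamma2(\mu+m)=1+\gamma-J_1-J_2-\Big(1+\frac\gamma2\Big)(M-\mu).
$$

Therefore

$$
J_1+J_2+\Big(1+\frac\gamma2\Big)(M-\mu)<2\Theta.\tag{14}
$$

In particular, $\gamma>0$. We show that (14) is impossible.

*Case (G).* By (4),

$$
\Theta\le\frac14-\psi(v)=\frac12\int\rho\,(1-t)\le\frac{J_1}{2p}.
$$

From $b=\gamma(v/\gamma+e)+(m-\gamma)e$ and (11), we get

$$
M-\mu\ge\gamma\,(2-\|v/\gamma+e\|)\ge\Theta/C.
$$

The left-hand side of (14) is thus at least $(2p+1/C)\Theta\ge2\Theta$, a contradiction.

*Case (H).* Here $\psi=\langle e,\cdot\rangle$, so $M^2-\mu^2=2m\Theta$ and

$$
\Big(1+\frac\gamma2\Big)(M-\mu)=\frac{(1+\gamma/2)(1-\gamma)}{M+\mu}\,\Theta\ge\frac{27}{20+32\mu}\,\Theta.\tag{15}
$$

The $X$-valued functions $2A(s)u$ and $2A(s)^*e$ are $1$-Lipschitz and vanish at $0$. As $X$ is a Hilbert space, they are the integrals of their almost everywhere derivatives $P(s)$ and $Q(s)$, which have norm at most $1$. We have

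$$
t=\langle P,e\rangle=\langle Q,u\rangle,\qquad v=\frac12\int\rho P,\qquad J_2=\mu\int\big(1-\langle Q,b/\mu\rangle\big).
$$

Put $\chi=\sqrt{2(1-t)}$. Then $\|P-e\|\le\chi$, whence $\|v-e/4\|\le\frac12\int\rho\chi$. Since $\|v-e/4\|^2=(\gamma-1/4)^2+\Theta/2$, it follows that

$$
2\Theta\le\Big(\int\rho\chi\Big)^2.\tag{16}
$$

The unit vector $(Q,\sqrt{1-\|Q\|^2})$ of $X\oplus\mathbb R$ is at distance $\chi$ from $(u,0)$, and at distance $\sqrt{2(1-\langle Q,b/\mu\rangle)}$ from $(b/\mu,0)$. By the triangle inequality, the latter distance is at least $|\chi-\alpha|$, where $\alpha=\|u-b/\mu\|$ does not depend on $s$. Thus

$$
2(J_1+J_2)\ge\int(1-s)\chi^2+\mu\int(\chi-\alpha)^2.\tag{17}
$$

Because $\int k=0$, for every real $\theta$ we have

$$
\int\rho\chi=\int(1-s-\theta k)\chi-(1-\theta)\int k\,(\chi-\alpha).
$$

For $p\ge2/5$, (3) gives $\int k^2/(1-s)\le1/2$ and $\int k^2\le3/10$. By the Cauchy–Schwarz inequality, (16) and (17),

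$$
\Theta\le\Big(\frac12+\frac{\theta^2}2+\frac{3(1-\theta)^2}{10\mu}\Big)(J_1+J_2).
$$

For $\theta=3/(3+5\mu)$, the first factor equals $(6+5\mu)/(6+10\mu)$. Together with (15), this shows that the left-hand side of (14) is at least

$$
\Big(2-\frac6{6+5\mu}+\frac{27}{20+32\mu}\Big)\Theta.
$$

This is at least $2\Theta$, because $27(6+5\mu)-6(20+32\mu)=42-57\mu>0$ for $\mu\le5/8$. Again (14) is contradicted. ■

**Theorem 4.3.** *Let $X$ be a Hilbert space and $2/5\le p\le1$, or let $X$ satisfy (11) and $1-1/(2C)\le p\le1$. The second case includes closed subspaces of real $L^q$, $1<q<\infty$, with $C=C_q$. Assume (i)–(ii),*

$$
a\le\frac12\qquad\text{and}\qquad\overline{B(x_0,2\eta)}\subseteq\Omega.
$$

*Then sequence (1) is well defined, lies in $\overline{B(x_0,2\eta)}$ and converges to a zero $x^*$ of $F$, with*

$$
\|x^*-x_n\|\le2\|y_n-x_n\|\le2^{1-n}\eta.
$$

*There is no other zero in $B(x_0,2/\kappa-2\eta)\cap\Omega$. If $a<1/2$, then*

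$$
\|y_{n+1}-x_{n+1}\|\le\frac{2\kappa}{1-2a}\|y_n-x_n\|^2,
$$

*so the R-order of convergence is at least two.*

**Proof.** Now let $r_0=1/\kappa$ and $r_{n+1}=r_n-\|u_n\|-\|v_n\|$, and let $D_n$ be the closed ball of radius $2\|u_n\|$ about $x_n$. We claim that

$$
(x_n,r_n)\text{ is admissible},\qquad r_n-2\|u_n\|\ge\frac{1-2a}\kappa,\qquad D_n\subseteq\overline{B(x_0,2\eta)}.
$$

This holds for $n=0$. If it holds for $n$, then Lemmas 2.1 and 4.2 apply with $h=\|u_n\|/r_n\le1/2$. So $(x_{n+1},r_{n+1})$ is admissible, and (12) gives

$$
r_{n+1}-2\|u_{n+1}\|\ge r_n-2\|u_n\|,\qquad D_{n+1}\subseteq D_n,\qquad\|u_{n+1}\|\le\tfrac12\|u_n\|.
$$

The claim follows, and the balls $D_n$ shrink to a point $x^*$ satisfying the error bound. That $F(x^*)=0$, and the uniqueness, follow as in Theorem 3.1.

Finally, $g(h)\le2g(1/2)h\le2h$, so [III] gives $\|u_{n+1}\|\le2\|u_n\|^2/r_n$, where $r_n\ge(1-2a)/\kappa$. ■

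**Remark 2.** If $a<1/2$, then $\kappa\|x^*-x_0\|<1$ and $F'(x^*)$ is invertible. For sufficiently differentiable $F$, the order is then at least three by [3, Theorem 4.1]. Thus, for the spaces and parameters of Theorem 4.3, the Newton phase of [3, Theorem 5.1] can be omitted. Convergence also holds at the endpoint $a=1/2$, which that theorem excludes.

## 5. Description of the counterexamples

To make (1) break down, it is enough to change the sign of a determinant.

**Lemma 5.1.** *Let $X$ be finite dimensional and $F:X\to X$ of class $C^1$, with $F'(x_0)=I$. Suppose that the iterates $x_1,\dots,x_N$ of (1) are defined and $\det F'(x_N)<0$. Then, for some $\lambda\in(0,1)$, method (1) applied to $F-(1-\lambda)F(x_0)$ from $x_0$ reaches a point where $F'$ is singular.*

**Proof.** For $\lambda=0$, all iterates equal $x_0$. If the conclusion failed, the determinant of $F'$ at the $N$th iterate would be a continuous function of $\lambda\in[0,1]$ without zeros. But it is positive at $0$ and negative at $1$. ■

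This modification of $F$ keeps $\kappa$ and multiplies $\eta$ by $\lambda$.

**Theorem 5.2.** *Suppose that either*

**(a)** *$X=\mathbb R^4$ with the maximum norm and $0<p<1$, or*

**(b)** *$X=\mathbb R^3$ with the Euclidean norm and $p>0$ is sufficiently small.*

*Then there are $F:X\to X$ and $x_0$, with $F'(x_0)=I$, satisfying (i)–(ii) on $\Omega=X$ with $a<1/2$, for which (1) reaches a point where $F'$ is singular.*

**Proof of (a).** By Lemma 5.1, it suffices to find an example with $a=1/2$ and $\det F'(x_N)<0$. Put $d=(1-p)^2/16$, $\zeta^*=1/16-d>0$ and $c=d^2/6$. Define

$$
\nu_1(s)=\frac{s^2}{16}+\phi(s),\qquad\nu_3(s)=\frac{(s-\zeta^*)_+^2}{16},\qquad\nu_4(s)=\frac{s^2-(s-p)_+^2}{16}.
$$

The $C^1$ function $\phi$, chosen below, has compact support in $(0,pc)$ and a $\frac18$-Lipschitz derivative. Note that $\nu_4(1)=\zeta^*$. Let $x_0=0$ and $F(\xi)=\xi-T(\xi)$, where

$$
\begin{aligned}
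T_1&=\tfrac12+\tfrac12\xi_1^2,&T_2&=\tfrac12+\tfrac12\xi_2^2-\nu_1(\xi_2-\xi_1)-\nu_3(\xi_2-\xi_3),\\
T_3&=T_2-\nu_4(\xi_2-\xi_4),\quad&T_4&=T_2-1.
\end{aligned}
$$

Then $F'(0)=I$ and $\|F(0)\|=1/2$.

*The Lipschitz constant.* Let $e_j$ be the coordinate vectors. For $i\ge2$, an increment $w$ of $\xi$ changes the gradient of $T_i$ by

$$
w_2e_2-\sum_{j\ne2}\lambda_j(w_2-w_j)(e_2-e_j),\qquad\lambda_j\ge0,\quad\sum_j\lambda_j\le\tfrac14+\tfrac18+\tfrac18=\tfrac12.
$$

For fixed $\lambda_j$, the $\ell^1$ norm of this vector is convex and even in $w$. At a vertex of the unit cube with $w_2=1$, it equals $|1-\Lambda|+\Lambda=1$, where $\Lambda=\sum_j\lambda_j(1-w_j)\in[0,1]$. So it is at most $\|w\|_\infty$. The same bound is clear for $T_1$, and (ii) holds with $\kappa=1$.

*The first two steps.* Method (1) is invariant under affine changes of variable and linear changes of the equations. In the variables

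$$
(t,\omega,\zeta,\chi)=(1-\xi_1,\ \xi_2-\xi_1,\ \xi_2-\xi_3,\ \xi_2-\xi_4),
$$

the map $(-F_1,F_2-F_1,F_2-F_3,F_2-F_4)$ becomes

$$
\Big(\frac{t^2}2,\ \ t\omega-\frac7{16}\omega^2+\phi(\omega)+\nu_3(\zeta),\ \ \zeta-\nu_4(\chi),\ \ \chi-1\Big).
$$

Its Jacobian determinant is $t\,(t-\frac78\omega+\phi'(\omega))$. This equals $\det F'$, since the two are proportional and both are $1$ at $x_0$. Using (4), we find in these variables

$$
\begin{aligned}
x_0&=(1,0,0,0),&u_0&=(-\tfrac12,0,0,1),&v_0&=(-\tfrac18,0,\tfrac1{16},0),\\
x_1&=(\tfrac38,0,\zeta^*+d,1),\quad&u_1&=(-\tfrac3{16},c,-d,0),\quad&v_1&=(-\tfrac3{64},-\tfrac c2+\tfrac76c^2,0,0).
\end{aligned}
$$

Hence $x_2=(\frac9{64},\frac c2+\frac76c^2,\zeta^*,1)$. Writing $\tau_n=\omega_n/t_n$, we have $0<\tau_2<8/7$.

*The remaining steps.* From now on, $\zeta=\zeta^*$ and $\chi=1$ stay fixed. Apart from $\phi$, the first two equations are homogeneous of degree two. If $\phi(\omega_n)=\phi'(\omega_n)=0$ and $\tau_n\ne8/7$, the Newton increment is therefore $-\frac12(t_n,\omega_n)$, and

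$$
t_{n+1}=\frac38t_n,\qquad\omega_{n+1}=\frac38\omega_n-\frac{\phi((1-p/2)\omega_n)}{p^2\,t_n\,(1-\frac78\tau_n)}.\tag{18}
$$

We build $\phi$ along the orbit. While $\omega_n>pc$, we let $\phi$ vanish on $[\frac38\omega_n,\omega_n]$, so that $\tau_{n+1}=\tau_n$.

When $\omega_n\le pc$ and $\tau_n<8/7$, let $I_n$ be the closed interval with centre $(1-p/2)\omega_n$ and radius $p\omega_n/10$. Take the $C^1$ function supported in $I_n$ whose second derivative is $-\frac18,\frac18,\frac18,-\frac18$ on the successive quarters of $I_n$. Its value at the centre is $-p^2\omega_n^2/3200$. On $I_n$, let $\phi$ be this function multiplied by $\theta_n(1-\frac78\tau_n)$, where $\theta_n\in\{1/2,1\}$. Then (18) gives

$$
\tau_{n+1}=\tau_n+\theta_n\tau_n^2/1200,
$$

and we choose $\theta_n$ so that $\tau_{n+1}\ne8/7$.

We have $\omega_{n+1}<0.4\,\omega_n$, so $I_n\subset(\omega_{n+1},\omega_n)$. Thus the intervals are disjoint, and each affects only its own step. After finitely many steps, $\tau_N>8/7$. We set $\phi=0$ outside the intervals used, and obtain $\det F'(x_N)=t_N^2(1-\frac78\tau_N)<0$. ■

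**Proof of (b).** On $\mathbb R\times\mathbb R^2$, consider the symmetric bilinear map

$$
\mathcal B((t,s),(t',s'))=(tt'-\langle s,s'\rangle,\ ts'+t's).
$$

Since $\|\mathcal B(x,x)\|=\|x\|^2$, polarization gives $\|\mathcal B\|=1$. Put $H(x)=\frac12\mathcal B(x,x)$ and $x_0=(1,0,0)$. Then $H'(x_0)=I$, $\|H(x_0)\|=1/2$ and $\det H'(t,s)=t(t^2+\|s\|^2)$.

On the plane of the first two coordinates, $\mathcal B$ is complex multiplication. Let $U$ be the rotation of $\mathbb R^3$ that acts on this plane as multiplication by $i$. With $H_\lambda=H-(1-\lambda)H(x_0)$, consider the auxiliary recursion

$$
u_n=-[H'(x_n)]^{-1}H_\lambda(x_n),\qquad x_{n+1}=x_n+u_n-\tfrac12[H'(x_n)]^{-1}U\mathcal B(u_n,u_n).\tag{19}
$$

For $\lambda=1$, it gives $x_n=(\frac12-\frac i8)^n$ for $n\le7$. As $6\arctan\frac14<\frac\pi2<7\arctan\frac14<\pi$, the determinant is positive at $x_0,\dots,x_6$ and negative at $x_7$. Fix $\lambda<1$ so close to $1$ that these signs persist and the points remain distinct.

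Let $\varrho>0$ be less than half the smallest distance between these points. Let $\vartheta:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,-1]$ and to $0$ on $[0,\infty)$. For $0<\delta\le1$, use a logarithmic cutoff to define

$$
F(x)=H_\lambda(x)+\frac12\sum_{n=0}^6\vartheta\Big(\delta\log\frac{\|x-x_n\|}\varrho\Big)\,(U\mathcal B-\mathcal B)(x-x_n,x-x_n).
$$

The $j$th derivative of the $n$th cutoff is $O(\delta\|x-x_n\|^{-j})$ for $j=1,2$. So $F''(x)$ differs from a convex combination of $\mathcal B$ and $U\mathcal B$ by $O(\delta)$, uniformly in $x$. We may therefore fix $\delta$ so that (i)–(ii) hold with $a=\lambda(1+O(\delta))/2<1/2$.

At $x_0,\dots,x_7$, the maps $F$ and $H_\lambda$ have the same values and first derivatives. Near $x_0,\dots,x_6$, the map $F$ is quadratic with second derivative $U\mathcal B$. For all sufficiently small $p$, the points $x_n+pu_n$ lie in these neighbourhoods, so (1) reproduces (19) up to $x_7$. Lemma 5.1 completes the proof. ■

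**Remark 3.** Let $a^*(p)$ be the supremum of the numbers $\alpha$ such that (i)–(ii), $a\le\alpha$ and $\overline{B(x_0,1/\kappa)}\subseteq\Omega$ guarantee the convergence of (1) to a zero of $F$ in all Banach spaces. For every $p<1$, we have proved that

$$
\max\Big\{\sigma(p),\ \frac12-2^{-1-1/(5\sqrt\varepsilon)}\Big\}\le a^*(p)<\frac12.
$$

So $p=1$ is the only member of the family that attains Kantorovich's constant in all Banach spaces. We have not determined $a^*(p)$ exactly for $p<1$, and we do not claim that $2/5$ is the least parameter possible in Hilbert spaces.

## 6. Application

We consider equation (2) in $X=Y=L^2(0,1)$, with $\lambda\ne0$ and

$$
F(x)(s)=x(s)-\sin\pi s-\lambda\int_0^1G(s,t)\,x(t)|x(t)|\,\mathrm dt.
$$

Since $\|G(\cdot,t)\|_2^2=t^2(1-t)^2/3\le1/48$, the kernel defines an operator from $L^1$ to $L^2$ of norm at most $1/(4\sqrt3)$. It follows that $F$ is Fréchet differentiable, with

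$$
F'(x)w=w-2\lambda\int_0^1G(\cdot,t)\,|x(t)|\,w(t)\,\mathrm dt.
$$

It is not twice differentiable at $0$. For $x_0=0$ we have $F'(x_0)=I$, and the Cauchy–Schwarz inequality shows that we can take

$$
\eta=\frac1{\sqrt2},\qquad\kappa=\frac{|\lambda|}{2\sqrt3},\qquad a=\frac{|\lambda|}{2\sqrt6}.
$$

Choose $p=(\sqrt5-1)/2$. With these constants, [3, Theorem 4.4] applies for $|\lambda|<1.600\ldots$, Theorem 3.1 covers $|\lambda|\le2.29$, and Theorem 4.3 covers $|\lambda|\le\sqrt6=2.449\ldots$.

For $\lambda=2.4$, the a priori rule of [3, Theorem 6.1] prescribes seven Newton steps before (1) is used. For $\lambda=\sqrt6$, the hybrid theorem of [3] does not apply. In both cases, Theorem 4.3 shows that (1) converges directly from $x_0=0$ to a solution of (2) with $\|x^*\|_2\le\sqrt2$.

## References

[1] L.V. Kantorovich, G.P. Akilov, Functional Analysis, Pergamon Press, Oxford, 1982.

[2] P. Deuflhard, G. Heindl, Affine invariant convergence theorems for Newton's method and extensions to related methods, SIAM J. Numer. Anal. 16 (1979) 1–10.

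[3] J.A. Ezquerro, M.A. Hernández, An optimization of Chebyshev's method, J. Complexity 25 (2009) 343–361.

[4] J.A. Ezquerro, M.A. Hernández, An improvement of the region of accessibility of Chebyshev's method from Newton's method, Math. Comp. 78 (2009) 1613–1627.

[5] I.K. Argyros, J.A. Ezquerro, J.M. Gutiérrez, M.A. Hernández, S. Hilout, On the semilocal convergence of efficient Chebyshev–Secant-type methods, J. Comput. Appl. Math. 235 (2011) 3195–3206.

[6] J.A. Ezquerro, M.A. Hernández-Verón, Á.A. Magreñán, On an efficient modification of the Chebyshev method, Comput. Math. Methods (2021), doi:10.1002/cmm4.1187.

[7] F.A. Potra, V. Pták, Nondiscrete Induction and Iterative Processes, Pitman, Boston, 1984.

[8] Y. Ling, J. Liang, Semilocal convergence analysis for two-step Newton method under generalized Lipschitz conditions in Banach spaces, arXiv:1810.12533, 2018.

[9] V. Candela, A. Marquina, Recurrence relations for rational cubic methods II: the Chebyshev method, Computing 45 (1990) 355–367.
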